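# The Price of Global Stability in Cache Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much of the benefit of caching can be secured by a congestion control protocol that must work from every initial state. We use a fluid model with fixed routes, independent probabilistic caches, and $\alpha$-fair utilities with $\alpha\ge1$. We give a distributed protocol that always converges and attains an explicit fraction $\rho_\alpha(\Delta,K)$ of the optimal utility gain from caching. Here $\Delta$ bounds the overload of a route, and the protocol's caches are $K$ times as large as those of the optimum. No continuous protocol with a compact convex state space guarantees more, even with central control and unlimited computation. For proportional fairness and $\Delta\ge e^{K+1}$, the fraction is $K/(1+\ln\Delta)$. On worst-case networks, a continuous protocol whose best stable equilibrium always beats $\rho_\alpha$ by a constant must have a number of coexisting attractors that is linear in the catalog size.

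## I. Introduction

The theory of congestion control rests on a result of Kelly et al. [1] and Low and Lapsley [2]. Links post prices, sources react to the price of their route, and the network reaches a utility-maximizing allocation from any starting point. Thus optimality and global stability come together.

Kamran et al. [3] brought utility maximization to *cache networks*, where a request travels only until it meets a copy of the item it asks for. Suppose that class $n$ has $w_n$ users, each admitted at rate $\lambda_n$, and that node $v$ stores item $i$ with probability $y_{vi}$. Their problem, UtilityMax, reads

$$
\begin{aligned}
\max_{\lambda,Y}\quad&\textstyle\sum_n w_nU(\lambda_n)\\
\text{s.t.}\quad&\textstyle\sum_{n:\,l\in p_n}w_n\lambda_n\,m_{nl}(Y)\le C_l&&\text{for each link }l,\\
&\textstyle\sum_i y_{vi}\le c_v&&\text{for each node }v,\\
&0<\lambda_n\le\bar\lambda_n,\quad 0\le y_{vi}\le1,
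\end{aligned}\tag{1}
$$

where $m_{nl}(Y)$ is the probability that class $n$ misses at every cache before link $l$. The link constraints are non-convex. Kamran et al. give centralized algorithms and leave open both distributed protocols and lower bounds.

We show that in cache networks optimality and global stability conflict, and we determine the exact tradeoff.

The conflict is visible with a single cache in front of a link whose demand is $\Delta$ times its capacity. Let $U=\ln$, and let the catalog be large. Measured per user of one item, a slot devoted to one item is worth about $1+\ln\Delta$. A slot spread thinly over many equally popular items is worth about $1$. A good protocol must therefore commit to particular items. However, if its outcome varies continuously with popularity, a fixed-point argument produces a popularity profile at which it commits to no requested item.

Our contributions, all for $\alpha$-fair utilities with $\alpha\ge1$, are the following.

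1. We add one local caching rule to the dual algorithm of [1], [2]. The resulting fluid protocol converges from every initial state. With overload at most $\Delta$ and memory factor $K$, it attains a fraction $\rho_\alpha(\Delta,K)$ of the optimal gain over empty caches (Theorem 1).
2. We prove that no continuous protocol with a compact convex state space guarantees a larger fraction (Theorem 2(a)). The proof needs no complexity assumption. For proportional fairness and $\Delta\ge e^{K+1}$, one cache and one link already form a worst case (Theorem 3).
3. We show that the limitation persists when unstable equilibria are ignored. On worst-case networks with $R$ cacheable items, a continuous protocol whose *best* stable equilibrium always beats $\rho_\alpha$ by a constant has $\Omega(R)$ coexisting attractors for some demand (Theorem 2(b)).
4. We also solve the variant in which a source may adapt its rate to the location of the current hit. There the exact fraction is $1-e^{-K}$, whatever the overload (Theorem 4).

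Section II discusses earlier work and Section III gives the model. Section IV presents the results, and Section V concludes. The remaining proofs are in the appendices.

## II. Related Work

**Rate control in cache networks.** The closest work is [3], which proves two guarantees. The first is an additive bound at KKT points. For $U=\ln$ and unit populations, this bound sums $n_l(\Delta_l-1)$ over the overloaded links, where link $l$ carries $n_l$ routes and has demand-to-capacity ratio $\Delta_l$. Empty caches already meet it, because they support the rates $\bar\lambda_n/\max\{1,\max_{l\in p_n}\Delta_l\}$. The second guarantee comes from a convex relaxation and gives no bound once some $\Delta_l$ exceeds $e$. We instead bound the fraction of the gain due to caching, at every overload.

Carofiglio et al. [4] optimize rates for a given placement. Yeh et al. [5] optimize congestion control and caching in a virtual control plane.

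**Caching with fixed rates.** Ioannidis and Yeh [6] give a distributed $(1-1/e)$-approximation for linear link costs. Li et al. [7] add link capacities. The primal steps of their method are $(1-1/e)$-approximate, but the overall method is a heuristic.

**Convexification and saddle-point dynamics.** Our protocol uses three known ideas. The substitution $y=1-e^{-z}$ is the Poisson rounding of Dughmi, Roughgarden and Yan [8]. Passing to logarithmic rates is standard in geometric programming [9]. Our convergence proof follows the Lyapunov and invariance approach of [10], [11], with an additional argument because we have neither strict convexity nor strict concavity.

**Topological obstructions.** Tang et al. [12] use index theory to study multiple equilibria of heterogeneous congestion control. Topological arguments also bound the branching of numerical algorithms [13], bound the list size of replicable learners [14], and rule out convergent learning dynamics in games [15], [16]. Our count of attractors is in the spirit of [13], [14]. Our hard networks force a protocol to spread its memory, as in Vondrák's symmetry gap [17], but continuity takes the place of a limit on oracle queries. We know of no earlier tight bound of this kind for network utility maximization.

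## III. System Model

### A. Network Model

**Caches and requests.** We follow [3]. Links $l\in\mathcal E$ have capacities $C_l>0$. Node $v$ has $c_v\in\{0,1,2,\dots\}$ cache slots, in addition to any items for which it is a designated server. Request class $n$ asks for item $i_n$ along a simple path $p_n$ whose last node is its only designated server. Responses return along the same path, and only responses consume capacity.

We write $l\in p_n$ if responses of class $n$ may use link $l$. We write $v\prec_n l$ if the request visits $v$ before crossing $l$. Caches are resampled periodically and independently across nodes, so

$$m_{nl}(Y)=\prod_{v\prec_n l}(1-y_{vi_n}).$$

For $K\ge1$, the placements with *memory factor* $K$ form the set

$$\mathcal Y_K=\Big\{Y:\ 0\le y_{vi}\le1,\ \textstyle\sum_i y_{vi}\le Kc_v\ \text{for all }v\Big\}.$$

**Populations and utilities.** Class $n$ has a mass $w_n\ge0$ of users, each with demand $\bar\lambda_n>0$. The vector $w$ ranges over a compact convex set $\mathcal W$, which is part of the description of the network. Throughout, $\alpha\ge1$. We take $U(\lambda)=\ln\lambda$ if $\alpha=1$, and $U(\lambda)=\lambda^{1-\alpha}/(1-\alpha)$ otherwise.

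**Overload.** Let $W_l=\sum_{n:l\in p_n}w_n$. Call $l$ a *bottleneck* if $\sum_{n:l\in p_n}w_n\bar\lambda_n\ge C_l$. For $\Delta>1$, the network has *overload at most $\Delta$* if

$$\sum_{\text{bottlenecks }l\in p_n}\big(\bar\lambda_nW_l/C_l\big)^\alpha\le\Delta^\alpha\qquad\text{for all }n\text{ and all }w\in\mathcal W.\tag{2}$$

With equal demands and one bottleneck per route, (2) says that no link's demand exceeds $\Delta$ times its capacity.

### B. Problem Formulation

**Gain.** Let $V_w(Y)$ be the maximum of the objective in (1) over feasible rates, with $Y$ fixed. Define

$$G_w(Y)=V_w(Y)-V_w(0),\qquad G_w^*=\max_{Y\in\mathcal Y_1}G_w(Y).$$

Thus $G^*_w$ is what the global optimum of (1) gains over optimal congestion control with empty caches.

**Definition 1.** A *continuous protocol* with memory factor $K$ consists of:

- a compact metric state space $\mathcal X$;
- maps $\Phi_w^t:\mathcal X\to\mathcal X$, jointly continuous in time, $w$ and the state, with $\Phi^0_w=\mathrm{id}$ and $\Phi_w^{t+t'}=\Phi_w^t\circ\Phi_w^{t'}$;
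- a continuous placement map $Y:\mathcal W\times\mathcal X\to\mathcal Y_K$.

Time may be discrete or continuous. The *gain* of a state $\sigma$ is $G_w(Y(w,\sigma))$. The protocol *guarantees the fraction* $\gamma$ if, for every $w$ and every initial state, the lower limit of its gain is at least $\gamma G^*_w$.

Such a protocol may know the entire network and the vector $w$. It is credited with the best feasible rates for its placement. A one-point state space gives an arbitrary continuous rule $w\mapsto Y$. We call $\mathcal X$ *convex* if it is a convex subset of a Euclidean space.

An *equilibrium* is a state fixed by $\Phi^t_w$ for all $t$. It is *asymptotically stable* if it is Lyapunov stable and attracts a neighborhood. A *trap* is a nonempty compact set $T$ with $\Phi_w^t(T)\subseteq\operatorname{int}T$ for all large $t$. Following Conley [18], an *attractor* is the $\omega$-limit set of a trap. Disjoint traps contain disjoint attractors.

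**Prices.** At price $q\ge0$, a user of class $n$ has surplus and optimal rate

$$\phi_n(q)=\max_{0<\lambda\le\bar\lambda_n}\{U(\lambda)-q\lambda\},\qquad d_n(q)=\min\{\bar\lambda_n,q^{-1/\alpha}\}=-\phi_n'(q).$$

We drop the subscript when $\bar\lambda_n=1$. For link prices $\mu\ge0$, set

$$q_n(\mu,Y)=\sum_{l\in p_n}\mu_lm_{nl}(Y),\qquad D_w(\mu,Y)=\sum_l\mu_lC_l+\sum_nw_n\phi_n(q_n).$$

Then $\partial D_w/\partial\mu_l=C_l-\Lambda_l$, where $\Lambda_l=\sum_{n:l\in p_n}w_nd_n(q_n)m_{nl}$ is the load on $l$. Fix any $\mu_{\max}>\max_{w,l}(W_l/C_l)^\alpha$, and let $\mathcal M=[0,\mu_{\max}]^{\mathcal E}$.

**Lemma 1.** *For all $\mu\ge0$, we have $V_w(Y)\le D_w(\mu,Y)$. If $\mu$ minimizes $D_w(\cdot,Y)$ over $\mathcal M$, then:*

*(a) every link with $\mu_l>0$ is a bottleneck and satisfies $\Lambda_l=C_l$ and $\mu_l\le(W_l/C_l)^\alpha$;*

*(b) the rates $d_n(q_n)$ are feasible and have utility $V_w(Y)=D_w(\mu,Y)$.*

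*Moreover, $G_w(Y)$ is jointly continuous in $(w,Y)$, and $G_w^*$ is continuous in $w$.*

*Proof.* See Appendix A. ∎

## IV. Stable Cache and Rate Allocation

Consider a user who pays a price $r$ between itself and the caches, and a price $s$ beyond them. A certain hit removes $s$, while a miss probability of $e^{-K}$ reduces it to $se^{-K}$. The worst ratio between the two resulting increases in surplus is

$$\rho_\alpha(\Delta,K)=\inf_{\substack{r\ge0,\ s>0\\ r+s\le\Delta^\alpha}}\ \frac{\phi(r+se^{-K})-\phi(r+s)}{\phi(r)-\phi(r+s)}.\tag{3}$$

We will show that this quantity governs all networks. It has the following explicit values.

**Proposition 1.** *Let $\Delta>1$ and $K\ge1$.*

*(a) $1-\Delta e^{-K}\le\rho_\alpha(\Delta,K)\le1-e^{-K}$.*

*(b) If $\Delta\ge e^{K+1}$, then $\rho_1(\Delta,K)=K/(1+\ln\Delta)$.*

*(c) If $\alpha>1$, then $\rho_\alpha(\Delta,K)$ decreases to $1-e^{-K(1-1/\alpha)}$ as $\Delta\to\infty$.*

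*Proof.* See Appendix B. ∎

### A. A Distributed Protocol

**Algorithm description.** Link $l$ keeps a price $\mu_l\in[0,\mu_{\max}]$. Node $v$ keeps a vector $z_v$ in

$$\mathcal Z_v=\Big\{z_v\ge0:\ \textstyle\sum_iz_{vi}\le Kc_v\Big\},$$

and stores item $i$ with probability $y_{vi}=1-e^{-z_{vi}}$. Denote this placement by $Y(z)$. It lies in $\mathcal Y_K$ because $y_{vi}\le z_{vi}$. With arbitrary positive step sizes $\kappa_l$ and $\kappa_v$, the protocol is

$$
\begin{aligned}
\text{sources:}\quad&\lambda_n=d_n(q_n),\\
\text{links:}\quad&\dot\mu_l=\kappa_l(\Lambda_l-C_l),\\
\text{caches:}\quad&\dot z_{vi}=\kappa_v\sum_{n:\,i_n=i}w_n\lambda_n\sum_{l\in p_n:\ v\prec_nl}\mu_lm_{nl}.
\end{aligned}\tag{4}
$$

Each link and each cache projects its velocity onto the tangent cone of its own domain.

All three rules are local. Let each response carry the sum of the prices of the links it has crossed. Then $q_n$ is the mean value of this field at the source. The double sum in (4) is the total value per unit time that reaches $v$ on responses carrying item $i$. Thus a cache moves memory toward the items on whose misses the most is being spent.

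**Guarantees.**

**Theorem 1.** *Let the network have overload at most $\Delta$. System (4) is a continuous protocol with memory factor $K$ and a convex state space. For every $w\in\mathcal W$ and every initial state, it converges to an equilibrium. Every equilibrium is Lyapunov stable, satisfies all link constraints, and has utility at least*

$$V_w(0)+\rho_\alpha(\Delta,K)\,G_w^*.$$

For example, with $\alpha=2$ and no extra memory, the protocol attains at least $1-e^{-1/2}\approx0.39$ of the optimal gain on every network.

The proof uses two lemmas. Let $L(\mu,z)=D_w(\mu,Y(z))$ and $\mathcal Z=\prod_v\mathcal Z_v$. A *saddle point* minimizes $L$ in $\mu\in\mathcal M$ and maximizes it in $z\in\mathcal Z$.

**Lemma 2.** *System (4) is a continuous protocol on $\mathcal M\times\mathcal Z$. Its equilibria are the saddle points of $L$. They are Lyapunov stable, and every trajectory converges to one of them.*

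*Proof.* See Appendix C. ∎

**Lemma 3.** *Suppose that $\mu\ge0$ and $\bar\lambda_n^\alpha\sum_{l\in p_n}\mu_l\le\Delta^\alpha$ for all $n$. Let $\rho=\rho_\alpha(\Delta,K)$. Then, for every $Y\in\mathcal Y_1$, the point $z=KY$ lies in $\mathcal Z$ and*

$$L(\mu,KY)\ge\rho\,D_w(\mu,Y)+(1-\rho)\,D_w(\mu,0).$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 1.* Lemma 2 gives the claims about the dynamics. Let $(\mu,z)$ be an equilibrium. By Lemma 1(b), its rates are feasible and have utility $L(\mu,z)$. By Lemma 1(a) and (2), its prices satisfy the hypothesis of Lemma 3. Let $Y^*$ be optimal for (1). Since $z$ maximizes $L(\mu,\cdot)$,

$$L(\mu,z)\ge L(\mu,KY^*)\ge\rho D_w(\mu,Y^*)+(1-\rho)D_w(\mu,0)\ge\rho V_w(Y^*)+(1-\rho)V_w(0).\qquad∎$$

**Convergence rate.** Let $\bar z_t$ be the average of $z$ over $[0,t]$. Let $\Theta$ be the diameter of $\mathcal M\times\mathcal Z$ in the norm defined in Appendix C. That appendix also shows that, under the hypothesis of Theorem 1,

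$$G_w(Y(\bar z_t))\ge\rho_\alpha(\Delta,K)\,G^*_w-\frac{\Theta^2}{2t}.\tag{5}$$

### B. A Matching Limit for Continuous Protocols

**Theorem 2.** *Let $\alpha\ge1$, $\Delta>1$, $K\ge1$ and $\gamma>\rho_\alpha(\Delta,K)$. There is a constant $\zeta>0$ with the following property. For every sufficiently large $R$, there is a network with $R$ unit caches, $R+2$ items and overload at most $\Delta$ on which every continuous protocol with memory factor $K$ satisfies both of these statements.*

*(a) If its state space is convex, then for some $w$ it has an equilibrium with gain less than $\gamma G_w^*$.*

*(b) If for every $w$ it has an asymptotically stable equilibrium with gain at least $\gamma G^*_w$, then for some $w$ it has at least $\zeta R$ pairwise disjoint attractors.*

Part (b) makes no convexity assumption and lets the protocol be started at its best stable equilibrium. In particular, it applies to protocols that have a single attractor and whose other equilibria are all unstable.

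The network in Theorem 2 has $R2^R+2$ classes. For proportional fairness, a much simpler one is available.

**Theorem 3.** *Let $\alpha=1$, $\Delta>1$, $K\ge1$ and $\gamma>K/(1+\ln\Delta)$. For some $\zeta>0$ and all sufficiently large $R$, conclusions (a) and (b) of Theorem 2 hold on a network with one unit cache, one link of overload $\Delta$, and $R$ items with one class each.*

To prove these theorems, we let an adversary choose the populations as a continuous function of the placement.

**Definition 2.** Consider a network with all $c_v\le1$, and let $\eta,B>0$. A matrix $\hat Y$ with entries in $[0,1]$ is *sparse* if every node has at most $B$ items with $\hat y_{vi}\ge\eta$. The network is *$(\gamma,\eta,B)$-hard* if there are a number $\delta>0$ and a continuous map $A$ from all matrices with entries in $[0,1]$ to $\mathcal W$ such that

$$G_w(Y)\le\gamma G_w^*-\delta$$

whenever $\hat Y$ is sparse, $w=A(\hat Y)$, $Y\in\mathcal Y_K$ and $Y\le\hat Y$.

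The matrix $\hat Y$ need not obey any memory constraint. This allows one population vector to defeat many placements at once.

**Lemma 4.** *On a $(\gamma,\eta,B)$-hard network with $B\ge K/\eta$, conclusion (a) of Theorem 2 holds. Conclusion (b) holds with $\eta B/(2K)$ in place of $\zeta R$.*

*Proof.* See Appendix E. ∎

**Lemma 5.** *Under the hypotheses of Theorem 2, or of Theorem 3, there is an $\eta>0$ such that, for all sufficiently large $R$, a network of the form stated in that theorem is $(\gamma,\eta,\eta R)$-hard.*

*Proof.* See Appendix F. ∎

*Proof of Theorems 2 and 3.* Take the network of Lemma 5 with $R\ge K/\eta^2$, and apply Lemma 4. This gives $\zeta=\eta^2/(2K)$. ∎

A protocol started at an equilibrium stays there. Theorems 1 and 2(a) therefore determine the tradeoff exactly.

**Corollary 1.** *Let $\alpha\ge1$, $\Delta>1$ and $K\ge1$. The largest fraction that continuous protocols with convex state space and memory factor $K$ can guarantee on all networks of overload at most $\Delta$ is $\rho_\alpha(\Delta,K)$.*

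For proportional fairness, we also obtain the memory that such protocols need to guarantee the fraction $1-\varepsilon$. By Proposition 1(a), $K\ge\ln(\Delta/\varepsilon)$ is sufficient. By Theorem 3, $K\ge(1-\varepsilon)(1+\ln\Delta)$ is necessary.

### C. Rates That Depend on the Hit Location

In (1), a source keeps the same rate whatever the caches currently hold. We now show that the dependence on $\Delta$ comes from this restriction.

Number the links of $p_n$ as $l_1,l_2,\dots$, starting at the source. In a given period, responses of class $n$ cross the first $J_n$ links, where $\Pr(J_n\ge j)=m_{nl_j}$. In the *hit-dependent model*, the class uses a rate $\lambda_{n,J_n}\in(0,\bar\lambda_n]$. The objective is $\sum_nw_n\mathbb E\,U(\lambda_{n,J_n})$, and expected loads must respect the link capacities.

Define $\tilde V$, $\tilde G$ and $\tilde G^*$ for this model as in Section III-B. Constant rates remain allowed and $\tilde V_w(0)=V_w(0)$, so $\tilde G_w^*\ge G_w^*$. With $Q_{nj}=\mu_{l_1}+\dots+\mu_{l_j}$, let

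$$\tilde D_w(\mu,Y)=\sum_l\mu_lC_l+\sum_nw_n\,\mathbb E\,\phi_n(Q_{n,J_n}).$$

Modify (4) as follows. Sources use $\lambda_{nj}=d_n(Q_{nj})$, links respond to the resulting expected load, and caches follow the gradient of $\tilde D_w(\mu,Y(z))$ in $z$.

**Theorem 4.** *Let $\alpha\ge1$ and $K\ge1$. In the hit-dependent model, the modified protocol converges on every network and from every initial state. Its limit is feasible and has gain at least $(1-e^{-K})\tilde G^*_w$. Conversely, Theorem 2 holds in this model, with $\tilde G$ in place of $G$, for every $\Delta>1$ and $\gamma>1-e^{-K}$.*

*Proof.* See Appendix G. ∎

## V. Conclusion

For $\alpha\ge1$, price-based congestion control extends to cache networks with one additional local rule. Its worst-case guarantee is the best available to continuous protocols with convex state space. Doing better at asymptotically stable equilibria requires many coexisting attractors, so that the outcome depends on history.

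Several questions remain. Our convergence theorem concerns a fluid model without feedback delay, and link constraints may be violated during transients. We have no protocol for $\alpha<1$. The limits do not apply to discontinuous rules, and Theorem 2(b) does not cover protocols whose good outcomes are only cycles or continua of equilibria.

## Appendix A. Proof of Lemma 1

For feasible rates, add $\sum_l\mu_l(C_l-\text{load on }l)\ge0$ to the utility, and then maximize over each $\lambda_n$ separately. This gives $V_w(Y)\le D_w(\mu,Y)$.

Let $\mu$ be a minimizer and suppose that $\mu_l>0$. First-order optimality gives $\Lambda_l\ge C_l$, so $l$ is a bottleneck. Since $q_n\ge\mu_lm_{nl}$, every class with $m_{nl}>0$ satisfies

$$d_n(q_n)m_{nl}\le\mu_l^{-1/\alpha}m_{nl}^{1-1/\alpha}\le\mu_l^{-1/\alpha}.$$

Hence $C_l\le\Lambda_l\le W_l\mu_l^{-1/\alpha}$, that is, $\mu_l\le(W_l/C_l)^\alpha$.

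It follows that no price equals $\mu_{\max}$. First-order optimality then gives $\Lambda_l\le C_l$ for every link. So the rates $d_n(q_n)$ are feasible and $\sum_l\mu_l(C_l-\Lambda_l)=0$. Their utility therefore equals $D_w(\mu,Y)$, which proves (a) and (b).

Finally, $V_w(Y)=\min_{\mu\in\mathcal M}D_w(\mu,Y)$ is the minimum of a continuous function over a fixed compact set, and is thus continuous. Maximizing over the compact set $\mathcal Y_1$ preserves continuity. ∎

## Appendix B. Proof of Proposition 1

Let $\theta=e^{-K}$ and $f(t)=d(r+st)$. The ratio in (3) equals $1-\int_0^\theta f\big/\int_0^1f$.

*(a)* The lower bound follows from $1/\Delta\le f\le1$ on $[0,1]$. For the upper bound, take $r=0$ and $s=1$, so that $f\equiv1$.

*(c)* The function $t^{1/\alpha}f(t)=\min\{t,t/(r+st)\}^{1/\alpha}$ is nondecreasing. Hence

$$\int_0^\theta f=\theta\int_0^1f(\theta t)\,dt\le\theta^{1-1/\alpha}\int_0^1f .$$

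For $r=0$ and $s=\Delta^\alpha$, the function $f$ is proportional to $\min\{\Delta,t^{-1/\alpha}\}$. By monotone convergence, the bound becomes tight as $\Delta\to\infty$. Monotonicity in $\Delta$ is clear from (3).

*(b)* Put $P=r+s$, $a=s/P$, $\beta=1-\theta$ and $h_P(u)=\min\{P,1/(1-u)\}$. Substituting $q=P(1-u)$ turns the ratio in (3) into $\int_0^{\beta a}h_P\big/\int_0^ah_P$. For $P\le\Delta$, the quotient $h_\Delta/h_P$ is nondecreasing in $u$. So for fixed $a$ the ratio is smallest at $P=\Delta$.

Let $H(a)=\int_0^ah_\Delta$ and $\rho_0=K/(1+\ln\Delta)$. Then $H(1)=1+\ln\Delta$. Since $e^K\le\Delta$, we also have $H(\beta a)=-\ln(1-\beta a)$. Thus the ratio equals $\rho_0$ at $a=1$, and

$$F(a)=H(\beta a)-\rho_0H(a)$$

vanishes at $0$ and at $1$. It remains to show that $F\ge0$ on $[0,1]$.

The derivative $F'(a)$ has the sign of the convex function

$$k(a)=\max\{1/\Delta,\,1-a\}-\rho_0(1/\beta-a).$$

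The inequality $\tanh(K/2)\le K/2$ gives $1-e^{-K}\le2K/(K+2)$. Since $\Delta/(1+\ln\Delta)$ is increasing,

$$\frac{e^K-1}{K}\le\frac{e^{K+1}}{K+2}\le\frac{\Delta}{1+\ln\Delta}.$$

Hence $k(1)=1/\Delta-\rho_0/(e^K-1)\le0$. By convexity, the subset of $[0,1]$ on which $k\le0$ is an interval ending at $1$. So $F$ first increases and then decreases, and $F\ge0$. ∎

## Appendix C. Proof of Lemma 2

**Two properties of $L$.** Besides Lemma 1(a), the proof uses only the following facts.

(P1) $L$ is convex in $\mu$ and concave in $z$, and its gradient is Lipschitz in $(\mu,z,w)$.

(P2) If $L(\mu,\cdot)$ is affine on the segment $[z,z']$ and $\mu_l>0$, then $\Lambda_l(\mu,z)=\Lambda_l(\mu,z')$.

Convexity in $\mu$ holds because each $\phi_n$ is convex. The gradient is Lipschitz because each $d_n$ is Lipschitz. Put $z_{nl}=\sum_{v\prec_nl}z_{vi_n}$, so that $m_{nl}=e^{-z_{nl}}$. Then $L(\mu,z)$ is the maximum, over $x_n\le\ln\bar\lambda_n$, of

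$$\Psi(x,z)=\sum_l\mu_lC_l+\sum_nw_n\Big[U(e^{x_n})-\sum_{l\in p_n}\mu_le^{x_n-z_{nl}}\Big].$$

Since $\alpha\ge1$, every summand is jointly concave in $(x,z)$. Hence $L$ is concave in $z$.

For (P2), let $x$ and $x'$ be the logarithms of the source rates at $z$ and $z'$. Then

$$L\big(\mu,\tfrac{z+z'}2\big)\ge\Psi\big(\tfrac{x+x'}2,\tfrac{z+z'}2\big)\ge\tfrac12\Psi(x,z)+\tfrac12\Psi(x',z')=L\big(\mu,\tfrac{z+z'}2\big).$$

So the second inequality is an equality for each summand. Strict convexity of the exponential gives $x_n-z_{nl}=x_n'-z'_{nl}$ whenever $w_n\mu_l>0$. Since $\Lambda_l=\sum_{n:l\in p_n}w_ne^{x_n-z_{nl}}$, this proves (P2).

**The dynamics.** By the chain rule, (4) is projected descent on $L$ in $\mu$ and projected ascent in $z$. We use a standard fact [19]. For a Lipschitz vector field $F$ on a compact convex polyhedron, the projected system has a unique absolutely continuous solution from each initial point, and $F(\sigma)-\dot\sigma$ lies in the normal cone at $\sigma$ for almost every $t$.

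Normal cones are monotone, so Grönwall's inequality gives joint continuity in time, $w$ and the initial state. Thus (4) is a continuous protocol. By (P1), its equilibria are exactly the saddle points, and these exist by the minimax theorem.

Use the norm $\|(\mu,z)\|^2=\sum_l\mu_l^2/\kappa_l+\sum_v|z_v|^2/\kappa_v$. For a trajectory $\sigma=(\mu,z)$ and any fixed state $\sigma'=(\mu',z')$, we have almost everywhere

$$
\begin{aligned}
\frac{d}{dt}\frac12\|\sigma-\sigma'\|^2&\le\langle\nabla_zL(\sigma),z-z'\rangle-\langle\nabla_\mu L(\sigma),\mu-\mu'\rangle\\
&\le L(\mu',z)-L(\mu,z')-E,
\end{aligned}\tag{6}
$$

where $E=L(\mu,z)+\langle\nabla_zL(\sigma),z'-z\rangle-L(\mu,z')\ge0$.

Take $\sigma'$ to be a saddle point $\sigma^*=(\mu^*,z^*)$. Then $L(\mu^*,z)\le L(\sigma^*)\le L(\mu,z^*)$, so the distance to $\sigma^*$ never increases. This proves Lyapunov stability.

**Convergence.** Let $\Omega$ be the $\omega$-limit set of a trajectory. It is nonempty, compact and forward invariant, and the distance to $\sigma^*$ is constant on it.

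Consider a trajectory $(\mu(t),z(t))$ inside $\Omega$. By (6), for almost every $t$ we have $E=0$ and $L(\mu,z^*)=L(\sigma^*)$. The first equality makes $L(\mu,\cdot)$ affine on $[z,z^*]$. The second makes $\mu$ a minimizer of $L(\cdot,z^*)$. By (P2) and Lemma 1(a),

$$\mu_l(t)>0\quad\Longrightarrow\quad\Lambda_l(\mu,z)=\Lambda_l(\mu,z^*)=C_l\quad\Longrightarrow\quad\dot\mu_l(t)=0 .$$

Also $\dot\mu_l=0$ almost everywhere on the set where $\mu_l=0$. Hence $\mu(t)$ equals a constant $\mu^\circ$. The normal cone condition, together with continuity, then shows that $\mu^\circ$ minimizes $L(\cdot,z(t))$ for every $t$.

Now apply (6) with $\mu'=\mu^\circ$ and with $z'$ a maximizer of $L(\mu^\circ,\cdot)$. This gives

$$\int_0^\infty\big[L(\mu^\circ,z')-L(\mu^\circ,z(t))\big]\,dt<\infty.$$

So some limit point $z^\circ$ of $z(t)$ maximizes $L(\mu^\circ,\cdot)$. Therefore $(\mu^\circ,z^\circ)$ is a saddle point that lies in $\Omega$. The original trajectory comes arbitrarily close to this point, and its distance to it never increases. Hence it converges. ∎

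**Proof of (5).** Integrate (6), and apply Jensen's inequality to the time averages $\bar\mu_t$ and $\bar z_t$. This yields

$$\max_{z'}L(\bar\mu_t,z')-\min_{\mu'}L(\mu',\bar z_t)\le\Theta^2/(2t).$$

The first term is at least the saddle value, which Theorem 1 bounds from below. The second equals $V_w(Y(\bar z_t))$ by Lemma 1. ∎

## Appendix D. Proof of Lemma 3

Clearly $z=KY\in\mathcal Z$. Write $m_{nl}=m_{nl}(Y)$. The union bound gives $z_{nl}\ge K(1-m_{nl})$. By convexity of the exponential,

$$e^{-z_{nl}}\le m_{nl}+(1-m_{nl})e^{-K}.\tag{7}$$

Fix $n$, and define $r,s\ge0$ by $r=\bar\lambda_n^\alpha q_n(\mu,Y)$ and $r+s=\bar\lambda_n^\alpha q_n(\mu,0)$. By hypothesis, $r+s\le\Delta^\alpha$. By (7),

$$\bar\lambda_n^\alpha\,q_n(\mu,Y(z))\le r+se^{-K}.$$

Rescaling the rate shows that $\phi_n(q)=\bar\lambda_n^{1-\alpha}\phi(\bar\lambda_n^\alpha q)$ up to an additive constant. Since $\phi$ is decreasing, definition (3) gives

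$$\phi_n\big(q_n(\mu,Y(z))\big)\ge\rho\,\phi_n\big(q_n(\mu,Y)\big)+(1-\rho)\,\phi_n\big(q_n(\mu,0)\big).$$

When $s=0$, this inequality is immediate. Multiply by $w_n$, sum over $n$, and add $\sum_l\mu_lC_l$. ∎

## Appendix E. Proof of Lemma 4

**Part (a).** For each time $h>0$, Brouwer's theorem gives a fixed point of the map

$$(\sigma,w)\mapsto\big(\Phi^h_w(\sigma),\,A(Y(w,\sigma))\big)$$

on $\mathcal X\times\mathcal W$. In discrete time, take $h=1$. In continuous time, take a limit point $(\sigma,w)$ of the fixed points for $h=2^{-j}$. Then $\Phi_w^t(\sigma)=\sigma$ for all dyadic $t$, and hence for all $t$.

In both cases, $\sigma$ is an equilibrium for $w$, and $w=A(\hat Y)$ with $\hat Y=Y(w,\sigma)$. Since $\hat Y\in\mathcal Y_K$, each node has at most $K/\eta\le B$ entries of size at least $\eta$. So $\hat Y$ is sparse, and $G_w(\hat Y)\le\gamma G_w^*-\delta$.

**Part (b).** For $w'\in\mathcal W$, let $\sigma'$ be the assumed equilibrium, and let $Y'=Y(w',\sigma')$. We claim that there are a closed ball $T$ around $\sigma'$ and an open neighborhood $O$ of $w'$ such that, for all $w\in O$:

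1. $G_w(Y')>\gamma G_w^*-\delta$;
2. $\|Y(w,\sigma)-Y'\|_\infty<\eta/4$ for all $\sigma\in T$;
3. $T$ is a trap for $\Phi_w$.

The first two conditions follow from continuity. For the third, take $T$ inside the basin of $\sigma'$. An asymptotically stable equilibrium attracts compact subsets of its basin uniformly. So there is a $\tau>0$ with $\Phi_{w'}^t(T)\subseteq\operatorname{int}T$ for all $t\in[\tau,2\tau]$. By compactness, this inclusion persists for $w$ near $w'$. The semigroup property extends it to all $t\ge\tau$.

Choose finitely many such sets $O_j$ that cover $\mathcal W$, with associated balls $T_j$ and placements $Y^j$. Choose continuous functions $\chi_j:\mathcal W\to[0,1]$ that vanish outside $O_j$ and satisfy $\max_j\chi_j\equiv1$. A partition of unity divided by its pointwise maximum has these properties. Define the entrywise maximum

$$\hat Y(w)=\max_j\ \chi_j(w)\,Y^j .$$

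By Brouwer's theorem, there is a $w$ with $w=A(\hat Y(w))$. Take $j$ with $\chi_j(w)=1$. Then $Y^j\le\hat Y(w)$, and condition 1 holds for $Y^j$ at $w$. By Definition 2, $\hat Y(w)$ is not sparse.

Hence there are a node $v$ and a set $I$ of more than $B$ items with the following property. For each $i\in I$, some $j$ with $w\in O_j$ has $y^j_{vi}\ge\eta$.

Repeat the following step until $I$ is empty. Pick $i\in I$, select such an index $j$, and delete from $I$ every item $i'$ with $y^j_{vi'}\ge\eta/2$. Each step deletes at least one and at most $2K/\eta$ items. So at least $\eta B/(2K)$ indices are selected.

Any two selected placements differ by more than $\eta/2$ at node $v$, in the item picked at the later of the two steps. By condition 2, their balls are disjoint. By condition 3, each of these balls is a trap for $\Phi_w$. ∎

## Appendix F. Proof of Lemma 5

### 1. The network of Theorem 2

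**Parameters.** By (3) and continuity, there are $r,s>0$ with $r+s<\Delta^\alpha$ for which the function

$$g(t)=\phi(r+se^{-t})-\phi(r+s)$$

satisfies $g(K)<\gamma g(\infty)$. The function $g$ is increasing. It is also concave, because $\phi(r+se^{-t})$ is the maximum over $x\le0$ of the jointly concave function $U(e^x)-re^x-se^{x-t}$.

Choose $\eta\in(0,1/2)$ and $\delta>0$ such that

$$g\Big(\frac K{1-2\eta}\Big)\le\gamma\big[(1-\eta)g(\infty)-\delta\big]-\delta.\tag{8}$$

Fix $\Delta'\in(1,\Delta)$, and let $N$ be large.

**Construction.** There are four nodes $u_1,\dots,u_4$ without cache slots, and $R$ unit caches labeled by $[R]=\{1,\dots,R\}$. Join $u_1$ to $u_2$, and join $u_3$ to $u_4$. Join every pair among $u_2$, $u_3$ and the caches. Let $l'$ be the link from $u_2$ to $u_1$, and $l''$ the link from $u_4$ to $u_3$.

Node $u_4$ serves items $1,\dots,R$. For each item $i\in[R]$ and each set $S\subseteq[R]$, there is a *foreground* class $(i,S)$ with demand $1$. Its route visits $u_1$, $u_2$, the caches of $S$ in increasing order, $u_3$ and $u_4$.

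Two *background* classes request two further items. The first has route $(u_1,u_2)$ and demand $\Delta'r^{-1/\alpha}$. The second has route $(u_3,u_4)$ and demand $\Delta's^{-1/\alpha}$.

The set $\mathcal W$ consists of all vectors in which each background population equals $N$ and the foreground populations sum to $1$. The capacities are

$$C_{l'}=Nr^{-1/\alpha}+d(r+s),\qquad C_{l''}=Ns^{-1/\alpha}+d(r+s).$$

Every other link has capacity $2$ and is not a bottleneck. We have $W_{l'}/C_{l'}\le(1+1/N)r^{1/\alpha}$ and $W_{l''}/C_{l''}\le(1+1/N)s^{1/\alpha}$. Hence (2) holds for large $N$.

**An upper bound on the gain.** Let $\mu^\circ$ put price $r$ on $l'$, price $s$ on $l''$, and zero elsewhere. With empty caches, the rates $d_n(q_n)$ fill $l'$ and $l''$ exactly. So $V_w(0)=D_w(\mu^\circ,0)$. By Lemma 1, every $Y\in\mathcal Y_K$ satisfies

$$G_w(Y)\le\sum_{i,S}w_{i,S}\;g\Big(-\sum_{v\in S}\ln(1-y_{vi})\Big).\tag{9}$$

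**A lower bound on the optimum.** Suppose that an integral placement in $\mathcal Y_1$ gives a cache hit to a foreground mass $f$. Give those users rate $d(r)$, and give the other foreground users rate $d(r+s)$. Give the two background classes the rates

$$r^{-1/\alpha}-\frac{f\,(d(r)-d(r+s))}{N}\qquad\text{and}\qquad s^{-1/\alpha}+\frac{f\,d(r+s)}N .$$

For large $N$, these rates are feasible. We have $U'(r^{-1/\alpha})=r$ and $U'(s^{-1/\alpha})=s$. By Taylor's theorem, the utility exceeds $V_w(0)$ by

$$f\big[U(d(r))-rd(r)-U(d(r+s))+(r+s)d(r+s)\big]-O(1/N),$$

uniformly in $f\in[0,1]$ and $R$. The bracket equals $g(\infty)$. So for large $N$,

$$G_w^*\ge f\,g(\infty)-\delta.\tag{10}$$

**The adversary.** Given $\hat Y$, draw $\tau$ uniformly from $[\eta,2\eta]$, and let $S_i(\tau)=\{v\in[R]:\hat y_{vi}<\tau\}$. Define $w=A(\hat Y)$ by

$$w_{i,S}=\frac1R\Pr\big(S_i(\tau)=S\big).$$

In words, the users of item $i$ pass through the caches that rarely hold it. The event $S_i(\tau)=S$ says that

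$$\max_{v\in S}\hat y_{vi}<\tau\le\min_{v\in[R]\setminus S}\hat y_{vi},$$

with an empty maximum read as $0$ and an empty minimum as $1$. Hence $A$ is continuous.

Let $Y\in\mathcal Y_K$ satisfy $Y\le\hat Y$. If $w_{i,S}>0$ and $v\in S$, then $y_{vi}<2\eta$, so $-\ln(1-y_{vi})\le y_{vi}/(1-2\eta)$. By (9), monotonicity of $g$ and Jensen's inequality,

$$G_w(Y)\le g\Big(\frac1R\sum_{i,v\in[R]}\frac{y_{vi}}{1-2\eta}\Big)\le g\Big(\frac K{1-2\eta}\Big).\tag{11}$$

Now suppose that $\hat Y$ is sparse with $B=\eta R$. Then every cache $v$ has at least $(1-\eta)R$ items $i\in[R]$ with $\hat y_{vi}<\eta$. Go through the caches in order, and give each one such an item that has not been used before. This is possible until at least $(1-\eta)R$ items have been placed.

If item $i$ is placed at $v$, then $v\in S_i(\tau)$ for every $\tau$, so all users of $i$ get a hit. Thus (10) holds with $f\ge1-\eta$. Together with (8) and (11), this gives $G_w(Y)\le\gamma G^*_w-\delta$.

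### 2. The network of Theorem 3

All requests originate at a unit cache, which is joined to the server by a link of capacity $1/\Delta$. Each of the $R$ items has one class with demand $1$, and $\mathcal W$ is the probability simplex. The overload is $\Delta$.

With empty caches, the price $\Delta$ fills the link exactly, so $V_w(0)=D_w(\Delta,0)$. Since $d(q)\le1/q$, Lemma 1 gives

$$G_w(Y)\le\sum_iw_i\big[\phi(\Delta(1-y_i))-\phi(\Delta)\big]\le-\sum_iw_i\ln(1-y_i).$$

Choose $\eta\in(0,1/2)$ such that

$$\delta_0:=\gamma(1+\ln\Delta-\eta)-\frac K{1-2\eta}>0.$$

Given $\hat Y$, let $\xi_i=\min\{1,\max\{0,2-\hat y_i/\eta\}\}$ and $Z=\sum_i\xi_i$. Define $w=A(\hat Y)$ by $w_i=\xi_i/Z$ if $Z\ge1$, and by $w_i=\xi_i+(1-Z)/R$ otherwise. This map is continuous.

Let $\hat Y$ be sparse with $B=\eta R$. At least $(1-\eta)R$ items have $\xi_i=1$, so $(1-\eta)R\le Z\le R$. For large $R$, the number $a=1/Z$ is therefore at most $\min\{\eta,1-1/\Delta\}$.

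Every item has $w_i\le a$, and $w_i>0$ implies $\hat y_i<2\eta$. Hence every $Y\in\mathcal Y_K$ with $Y\le\hat Y$ satisfies

$$G_w(Y)\le\frac{aK}{1-2\eta}.$$

On the other hand, cache one item with $w_i=a$. Give its users rate $1$, and give all other users rate $1/(\Delta(1-a))\le1$. This is feasible, so

$$G_w^*\ge a\ln\Delta-(1-a)\ln(1-a)\ge a(1+\ln\Delta-\eta).$$

It follows that $G_w(Y)\le\gamma G_w^*-\delta_0/R$. ∎

## Appendix G. Proof of Theorem 4

Let $a_{nj}=\phi_n(Q_{n,j-1})-\phi_n(Q_{nj})\ge0$. This number is positive exactly when $\mu_{l_j}>0$. Summation by parts gives

$$\tilde D_w(\mu,Y)=\sum_l\mu_lC_l+\sum_nw_n\Big[\phi_n(0)-\sum_ja_{nj}\,m_{nl_j}(Y)\Big].\tag{12}$$

We have $\partial\tilde D_w/\partial\mu_l=C_l-\tilde\Lambda_l$, where $\tilde\Lambda_l$ is the expected load. The contribution of class $n$ to the load on its $j$-th link is

$$w_n\,\mathbb E\big[d_n(Q_{n,J_n})\mathbf 1_{J_n\ge j}\big]=w_n\Big[m_{nl_j}d_n(Q_{nj})+\sum_{k>j}m_{nl_k}\big(d_n(Q_{nk})-d_n(Q_{n,k-1})\big)\Big].\tag{13}$$

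The left side of (13) shows that $\tilde\Lambda_l\le W_l\mu_l^{-1/\alpha}$. So the proof of Lemma 1 applies to $\tilde D$ and $\tilde V$ without change.

**Convergence.** Let $\tilde L(\mu,z)=\tilde D_w(\mu,Y(z))$. It is convex in $\mu$, being an expectation of convex functions. It is concave in $z$ by (12), and its gradient is Lipschitz. This is (P1).

Suppose that $\tilde L(\mu,\cdot)$ is affine on $[z,z']$. By (12), $z_{nl}=z'_{nl}$ whenever $w_n\mu_l>0$. If $\mu_{l_j}>0$, the right side of (13) involves the miss probabilities only of links with positive price. So it takes the same value at $z$ and at $z'$. This is (P2). Appendix C now shows that the protocol converges to a saddle point of $\tilde L$.

**Guarantee.** Substituting (7) into (12) gives, for all $\mu\ge0$ and $Y\in\mathcal Y_1$,

$$\tilde L(\mu,KY)\ge(1-e^{-K})\tilde D_w(\mu,Y)+e^{-K}\tilde D_w(\mu,0).$$

With this inequality in place of Lemma 3, the proof of Theorem 1 gives feasibility and the fraction $1-e^{-K}$.

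**Converse.** Use the network and adversary of Appendix F.1, with any $r,s>0$ satisfying $r+s<\Delta^\alpha$. Evaluating $\tilde D_w$ at $\mu^\circ$ gives (9) for $\tilde G_w$, with $g$ replaced by the increasing concave function

$$\tilde g(t)=(1-e^{-t})\,g(\infty).$$

Bound (10) remains valid because $\tilde G^*_w\ge G^*_w$. Since $\tilde g(K)/\tilde g(\infty)=1-e^{-K}<\gamma$, we can choose $\eta$ and $\delta$ so that (8) holds for $\tilde g$. The network is therefore $(\gamma,\eta,\eta R)$-hard for $\tilde G$. The proof of Lemma 4 uses only hardness and continuity of the gain, so it applies. ∎
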